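\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist{nolistsep,leftmargin=*}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\V}{\mathbb V}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\av}[1]{\langle #1\rangle_{\vv}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp error bounds for the eigenvalues of flipped Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
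Let $T_n(f)$ be the Toeplitz matrix generated by $f$, let $Y_n$ be the exchange matrix, and let $H_n(f)=Y_nT_n(f)$. Barbarino et al.\ proved, for a class of real even functions $f$, that the eigenvalues of $H_n(f)$ are uniform samples of $f$ with alternating signs, up to an error $o(1)$. We prove a local, non-asymptotic form of this relationship that holds, with absolute constants, for every bounded real even $f$. If such an $f$ is H\"older continuous with exponent $\alpha\in(0,1]$ and constant $1$, we show that the error is at most $(1+o(1))\bigl(\alpha\log^2n/(2\pi n)\bigr)^\alpha$. Both the order and the constant are optimal, and they are attained by a function independent of $n$. We also bound the distance between the uniform grid and a grid on which the relationship is exact, under conditions on the range, level sets and discontinuities of $f$. Finally, we extend the relationship, with $|f|$ in place of $f$, to real non-symmetric Toeplitz matrices whose generating function is continuous, periodic, and has a zero. There the worst-case error over the H\"older class has order $n^{-\alpha/2}$.
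\end{abstract}

\section{Introduction}
With each $f\in L^1([-\pi,\pi])$ one associates the Toeplitz matrices
\[ T_n(f)=[f_{i-j}]_{i,j=1}^n,\qquad f_k=\frac1{2\pi}\int_{-\pi}^\pi f(x)\ee^{-\ii kx}\dd x. \]
Reversing the order of the rows gives the flipped Toeplitz matrix $H_n(f)=Y_nT_n(f)$, where $Y_n$ is the permutation matrix of $i\mapsto n+1-i$. If the $f_k$ are real, then $H_n(f)$ is real symmetric. Pestana and Wathen \cite{PW} used this fact to solve Toeplitz systems by the minimal residual method, whose convergence is governed by the eigenvalues of the system matrix.

The asymptotic eigenvalue distribution of $H_n(f)$ was found in \cite{FFHMS,MP}. For real even $f$, Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano and Vassalos \cite{flip} went on to describe the individual eigenvalues. Suppose that $f$ is also bounded and continuous a.e., with essential range $[\inf f,\sup f]$. Their Theorem~3.2 says that, for every asymptotically uniform grid $\{x_{i,n}\}$ in $[0,\pi]$ and a suitable ordering,
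\begin{equation}\label{old}
\lambda_i(H_n(f))=(-1)^{i+1}\lambda_i(T_n(f))=(-1)^{i+1}f(x_{i,n})+\epsilon_{i,n},\qquad\max_i|\epsilon_{i,n}|\to0.
\end{equation}
Their Theorem~3.3 provides an asymptotically uniform grid with $\epsilon_{i,n}=0$ if, in addition, $f$ has finitely many local extremum points and discontinuities and takes every value in $(\inf f,\sup f)$. The proofs pass from convergence in distribution to uniform convergence, as in \cite{sdau,BBGM}, and give no rate. The distribution of the symmetric and skew-symmetric parts of the spectrum of $T_n(f)$ had been studied earlier by Trench \cite{Trench}.

Rates are available for special generating functions. For real trigonometric polynomials, Zhu and Wakin \cite[Theorem~I.2]{ZW} approximate the eigenvalues of $T_n(f)$ by samples of $f$ with error $O(1/n)$. Finer expansions are known for smooth functions with a single nondegenerate maximum and minimum \cite{loop,DIK}, and for $|2\sin(x/2)|^\alpha$ with $0<\alpha<2$ \cite{Wszola}. If $f$ is the characteristic function of a finite union of intervals, the number of eigenvalues in $(\epsilon,1-\epsilon)$ is $O(\log n\log(1/\epsilon))$ times the number of endpoints \cite{GHM,KRD}; this scale goes back to \cite{LW,Slepian}. We are not aware of a rate in \eqref{old} for general continuous, or even Lipschitz, functions.

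In this paper we determine the worst-case error in \eqref{old} on the H\"older classes, and we bound it for general $f$. With $\theta_i=i\pi/(n+1)$, our results are as follows.
\begin{itemize}
\item For every bounded real even $f$ and every $\epsilon\in(0,1]$, the eigenvalues can be ordered so that $(-1)^{i+1}\lambda_i(H_n(f))$ lies between the infimum and the supremum of $f$ on an interval of radius $O(\log n\log(9/\epsilon)/n)$ around $\theta_i$, up to $\epsilon(\sup f-\inf f)$. The radius does not depend on $f$. This implies \cite[Theorem~3.2]{flip} with an error bound (Theorem~\ref{t:local}, Corollary~\ref{c:rate}).
\item For real even $f$ with $|f(x)-f(y)|\le|x-y|^\alpha$, the largest possible error in \eqref{old} on the grid $\{\theta_i\}$ is asymptotic to
\[ \Bigl(\frac{\alpha\log^2n}{2\pi n}\Bigr)^\alpha \]
(Theorem~\ref{t:sharp}). For $\alpha=1$, the function for which slow convergence was observed in \cite[Example~4.1]{flip} turns out to be asymptotically extremal.
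\item We prove a quantitative form of \cite[Theorem~3.3]{flip} that allows infinitely many local extremum points (Theorem~\ref{t:exact}). For instance, if $f$ is real, even and continuous, and its distribution function is H\"older continuous, then \eqref{old} is exact on a grid at distance $O(\log^2n/n)$ from $\{\theta_i\}$. This order is optimal.
\item If $f$ is continuous and periodic, has real Fourier coefficients and has a zero, then the eigenvalues of $H_n(f)$ equal $(-1)^{i+1}|f(\theta_i)|$ up to a constant times the modulus of continuity of $f$ at $n^{-1/2}$. This order is optimal in the worst case over each H\"older class (Theorem~\ref{t:nonsym}).
\end{itemize}
Section~\ref{prel} fixes the notation and collects classical tools. The main results are proved in Section~\ref{main}. Section~\ref{exs} applies them to examples, two of which establish further optimality statements. Section~\ref{conc} closes the paper.

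\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}
We always write $N=n+1$ and $\theta_i=i\pi/N$. The sets of odd and even indices in $\{1,\ldots,n\}$ are $I^+$ and $I^-$, and $\theta(S)=\{\theta_i:i\in S\}$. A statement containing $I^\pm$ is meant for each sign separately. The cells $(\theta_{i-1},\theta_{i+1})$, $i\in I^\pm$, are disjoint subintervals of $[0,\pi]$ of length $2\pi/N$. A grid is a sequence $\mathcal G=\{x_i\}_{i=1}^n$ in $[0,\pi]$. Following \cite{flip}, we set $m(\mathcal G)=\max_i|x_i-\theta_i|$ and call grids $\mathcal G_n$ asymptotically uniform (a.u.) if $m(\mathcal G_n)\to0$.

Lebesgue measure is denoted by $\mu$, and all functions are measurable. For $E\subseteq[0,\pi]$, we write $\chi_E$ for the characteristic function and
\[ E_\delta=\{x\in[0,\pi]:\dist(x,E)\le\delta\}. \]
A real function on $[0,\pi]$ is identified with its even $2\pi$-periodic extension, unless we say otherwise. The essential infimum and supremum of a bounded real $f$ are $m_f$ and $M_f$, and $\Omega_f=M_f-m_f$. The modulus of continuity of $f$ is $\omega_f(s)=\sup_{|x-y|\le s}|f(x)-f(y)|$. Vector and matrix norms are Euclidean and spectral, and ``increasing'' is meant in the weak sense.

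\subsection{Toeplitz and flipped Toeplitz matrices}
We have $\|T_n(f)\|\le\mathop{\rm ess\,sup}|f|$. For real $f$, the eigenvalues of $T_n(f)$ belong to $[m_f,M_f]$, and to $(m_f,M_f)$ if $m_f<M_f$ \cite[Chapter~6]{GLT}. Let $\V^\pm=\{\vv\in\mathbb R^n:Y_n\vv=\pm\vv\}$, so that $\dim\V^\pm=\#I^\pm$. If $f$ is real and even, then $T_n(f)$ is real symmetric and commutes with $Y_n$, so it leaves $\V^+$ and $\V^-$ invariant \cite{CB}.

\begin{definition}[\textbf{alternating ordering}]
Let $f$ be real and even. An ordering $\lambda_1,\ldots,\lambda_n$ of the eigenvalues of $T_n(f)$ is alternating if $\{\lambda_i\}_{i\in I^\pm}$ is the spectrum of $T_n(f)$ on $\V^\pm$, with multiplicities. For a grid $\mathcal G=\{x_i\}$ we set
\[ E_n(f,\mathcal G)=\min\max_{i=1,\ldots,n}|\lambda_i-f(x_i)|,\qquad E_n(f)=E_n(f,\{\theta_i\}), \]
where the minimum is over all alternating orderings.
\end{definition}

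An ordering is alternating exactly when some real orthogonal $V_n$ satisfies
\[ Y_n=V_n\,{\rm diag}((-1)^{i+1})V_n^T,\qquad T_n(f)=V_n\,{\rm diag}(\lambda_i)V_n^T,\qquad H_n(f)=V_n\,{\rm diag}((-1)^{i+1}\lambda_i)V_n^T. \]
Hence the conclusion of \cite[Theorem~3.2]{flip} is that $E_n(f,\mathcal G_n)\to0$ for a.u.\ grids $\mathcal G_n$.

For $\vv\in\V^\pm$ let $P_\vv(z)=\sum_jv_jz^{j-1}$. Let $p_\vv(x)=\sum_jv_j\cos((j-N/2)x)$ if $\vv\in\V^+$, and the same sum with sines if $\vv\in\V^-$. Then $|p_\vv(x)|=|P_\vv(\ee^{\ii x})|$. For a bounded real even $g$, we put
\[ \av g=\vv^TT_n(g)\vv=\frac1\pi\int_0^\pi g\,p_\vv^2\dd x. \]
The entries of $T_n(g)\vv$ are Fourier coefficients of $g(x)P_\vv(\ee^{\ii x})$. So Bessel's inequality and Parseval's identity give
\begin{equation}\label{bessel}
\|T_n(g)\vv\|^2\le\av{g^2},\qquad\av1=\|\vv\|^2,\qquad\frac1\pi\int_0^\pi(p_\vv')^2\dd x\le\frac{N^2}4\|\vv\|^2.
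\end{equation}

\begin{lemma}\label{l:hall}
Let $f$ be bounded, real and even, and let $[a_i,b_i]$, $i=1,\ldots,n$, be intervals. Suppose that, for both signs and every nonempty $S\subseteq I^\pm$, there is a subspace $W\subseteq\V^\pm$ with $\dim W\ge\#S$ such that
\[ \av{(b-f)(f-a)}\ge0\quad\mbox{for all }\vv\in W,\qquad\mbox{where }a=\min_{i\in S}a_i,\quad b=\max_{i\in S}b_i. \]
Then some alternating ordering satisfies $\lambda_i\in[a_i,b_i]$ for all $i$.
\end{lemma}
\begin{proof}
Write $[a,b]=[c-r,c+r]$, so that $(b-f)(f-a)=r^2-(f-c)^2$. By \eqref{bessel}, $\|T_n(f)\vv-c\vv\|\le r\|\vv\|$ on $W$. Hence $W$ intersects trivially the span of the eigenvectors with eigenvalues outside $[a,b]$, and $T_n(f)$ has at least $\#S$ eigenvalues in $[a,b]$ on $\V^\pm$. Now split an arbitrary $S\subseteq I^\pm$ according to the connected components of $\bigcup_{i\in S}[a_i,b_i]$, and apply this to each part. We find at least $\#S$ eigenvalues on $\V^\pm$ in the union. Hall's marriage theorem gives the ordering.
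\end{proof}

\subsection{Quadrature and smoothing}
The conjugate function of a smooth $2\pi$-periodic function $u$ satisfies
\begin{equation}\label{conj}
\tilde u(x)=\frac1{2\pi}\int_0^\pi\bigl(u(x-r)-u(x+r)\bigr)\cot\frac r2\dd r,\qquad\tilde u'(x)=\frac1\pi\,{\rm p.v.}\!\int_{\mathbb R}\frac{u(x)-u(y)}{(x-y)^2}\dd y,
\end{equation}
and the principal value converges uniformly in $x$. The following lemma is the classical Szeg\H o quadrature formula \cite{JNT} for a Bernstein--Szeg\H o weight, split according to parity. We prove it by Clark's reproducing kernel argument \cite{Clark}.

\begin{lemma}\label{l:quad}
Let $q>0$ be an even trigonometric polynomial of degree at most $N/2$. Set $u=-\log q$ and $\varphi(x)=Nx+\tilde u(x)$. Then $\varphi(0)=0$, $\varphi(\pi)=N\pi$, and
\begin{equation}\label{phase}
N/2\le\varphi'(x)\le N\Bigl(1+\sqrt{(\max q)/q(x)}\Bigr).
\end{equation}
With the nodes $y_i=\varphi^{-1}(i\pi)$, we have, for $\vv\in\V^\pm$ and $c_0,c_1\in\mathbb R$,
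\begin{equation}\label{quad}
\Bigl\langle\frac{c_0+c_1\cos x}{q}\Bigr\rangle_\vv=2\sum_{i\in I^\pm}\frac{c_0+c_1\cos y_i}{q(y_i)\varphi'(y_i)}\,p_\vv(y_i)^2.
\end{equation}
Moreover, $\vv\mapsto(p_\vv(y_i))_{i\in I^\pm}$ is an isomorphism from $\V^\pm$ onto $\mathbb R^{I^\pm}$.
\end{lemma}
\begin{proof}
Since $\tilde u$ is odd and periodic, it vanishes at $0$ and $\pi$. By the Fej\'er--Riesz theorem, $q(x)=|h(\ee^{\ii x})|^2$, where $h$ is a real polynomial of degree at most $N/2$ with $h(0)>0$ and no zeros in $|z|\le1$. For $z=\ee^{\ii x}$ we have $\tilde u(x)=-2\arg h(z)$, so $\varphi'(x)=N-2\,{\rm Re}(zh'(z)/h(z))$. The lower bound in \eqref{phase} follows from ${\rm Re}\frac z{z-\zeta}<\frac12$ for $|\zeta|>1$. The upper bound follows from Bernstein's inequality for $h$.

Let $B(z)=z^Nh(1/z)/h(z)$. It is analytic near the closed unit disk, and $B(\ee^{\ii x})=\ee^{\ii\varphi(x)}$. Consider the $N$-dimensional space $\mathcal K=\{P/h:\deg P\le n\}$, with the inner product of $L^2(\dd x/2\pi)$. On the circle, $\overline BP/h=z^{-N}P/\overline h$ has only negative Fourier modes. Therefore the inner product of $G\in\mathcal K$ with $(1-\overline{B(w)}B(z))/(1-\overline wz)$ is $G(w)$, for $|w|<1$. Let $w\to\zeta_i=\ee^{\ii y_i}$. The kernels converge uniformly on the circle to
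\[ k_i(z)=\frac{1-(-1)^iB(z)}{1-\overline{\zeta_i}z}\in\mathcal K, \]
so $k_i$ represents evaluation at $\zeta_i$. For distinct $i,j\in(-N,N]$ of equal parity, $k_i(\zeta_j)=0$, while $k_i(\zeta_i)=\varphi'(y_i)$. Thus the $N$ kernels of either parity form an orthogonal basis of $\mathcal K$, and
\[ \frac1{2\pi}\int_{-\pi}^\pi\frac{|P(\ee^{\ii x})|^2}{q(x)}\dd x=\sum_i\frac{|P(\zeta_i)|^2}{q(y_i)\varphi'(y_i)},\qquad\deg P\le n, \]
where $i$ runs over the odd, or over the even, integers in $(-N,N]$.

Use odd $i$ for $\vv\in\V^+$ and even $i$ for $\vv\in\V^-$, and take $P=(1+z)P_\vv$ and $P=(1-z)P_\vv$. The terms $i$ and $-i$ agree. The terms $i=0$ and $i=N$ vanish whenever they occur, because $P_\vv(z)=\pm z^{n-1}P_\vv(1/z)$. This proves \eqref{quad} for $1+\cos x$ and $1-\cos x$, hence in general. With $c_0=1$ and $c_1=0$, it shows that the evaluation map is injective, hence bijective.
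\end{proof}

We produce suitable polynomials $q$ by smoothing with the Dolph--Chebyshev kernel.

\begin{lemma}\label{l:kernel}
Let $0<\eta\le1/2$ and $\rho=\frac3N\log\frac{8N}\eta$. There is an even trigonometric polynomial $K\ge0$ of degree at most $N/2$ with $\int_{-\pi}^\pi K=1$ and the following property. For every bounded $w\ge0$ on $[0,\pi]$, the even trigonometric polynomial $q(x)=(K*w)(x)=\int_{-\pi}^\pi K(y)w(x-y)\dd y$ satisfies
\begin{equation}\label{smooth}
(1-\eta)\inf_{\{x\}_\rho}w\le q(x)\le\sup_{\{x\}_\rho}w+\eta\sup w,\qquad x\in[0,\pi].
\end{equation}
\end{lemma}
\begin{proof}
It suffices to arrange that $\int_{\rho<|x|\le\pi}K\le\eta$. If $\rho\ge\pi$, take $K$ constant. Otherwise let $\ell=\lfloor N/2\rfloor\ge N/3$, let $\tau_\ell$ be the Chebyshev polynomial of degree $\ell$, and set $K(x)=c\,\tau_\ell(\cos(x/2)/\cos(\rho/2))^2$, where $c$ normalizes the integral. Then $K\le c$ for $\rho\le|x|\le\pi$. We have $1/\cos(\rho/2)\ge\cosh(\rho/2)$, and the Fourier coefficients of $K$ have modulus at most $1/(2\pi)$. Hence $c\,\ee^{\ell\rho}/4\le K(0)\le(2\ell+1)/(2\pi)\le N/\pi$, which gives $2\pi c\le\eta$.
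\end{proof}

\section{Main results: error bounds in the alternating sign relationship}\label{main}

The upper bounds for real even $f$ all rest on Lemma~\ref{l:key}. For any set $S$ of indices of equal parity, it gives $\#S$ independent vectors $\vv$ for which $p_\vv$ is concentrated near $\theta(S)$. We obtain them by forcing $p_\vv$ to vanish at the nodes far from $\theta(S)$, an idea used by Landau \cite{Landau} with equispaced nodes. With the nodes of Lemma~\ref{l:quad} the concentration is much stronger, but some dimensions are lost at each endpoint of the concentration set. Enlarging $\theta(S)$ gains dimensions at each endpoint too, and so the number of endpoints drops out.

\begin{lemma}\label{l:key}
Let $U:[0,\infty)\to[0,\infty)$ be increasing, and define $\delta$ by
\begin{equation}\label{delta}
N\delta=13+\frac1\pi\Bigl(U(2\pi)+\int_{1/(2N)}^{2\pi}\frac{U(r)}r\dd r\Bigr).
\end{equation}
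Let $S\subseteq I^\pm$ be nonempty and $F=\theta(S)_\delta$. Let $q$ be an even trigonometric polynomial of degree at most $N/2$ with
\[ \ee^{-U(\dist(x,F))}\le q(x)\le1\quad\mbox{on }[0,\pi],\qquad q\ge1/2\quad\mbox{on }F. \]
Then there is a subspace $W\subseteq\V^\pm$ with $\dim W\ge\#S$ such that $\av{1/q}\le12\pi\|\vv\|^2$ for all $\vv\in W$.
\end{lemma}
\begin{proof}
If $F=[0,\pi]$, take $W=\V^\pm$. Otherwise, with the notation of Lemma~\ref{l:quad}, let
\[ W=\{\vv\in\V^\pm:p_\vv(y_i)=0\mbox{ for all }i\in I^\pm\mbox{ with }y_i\notin F\}. \]
Then $\dim W=\#\{i\in I^\pm:y_i\in F\}$. Let $\widehat F\subset\mathbb R$ be the even $2\pi$-periodic extension of $F$. Bernstein's inequality gives $|q'|\le N/2$. Together with \eqref{phase}, this yields
\begin{equation}\label{near}
q\ge1/4,\qquad|u'|\le2N,\qquad\varphi'\le3N\qquad\mbox{within distance }1/(2N)\mbox{ of }\widehat F.
\end{equation}

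\emph{Step 1: the inequality on $W$.} For $i\in I^\pm$ with $y_i\in F$, let $J_i$ be the interval of length $1/N$ centered at $y_i$. By \eqref{near}, $|\varphi-i\pi|\le3/2$ on $J_i$. So these intervals are disjoint and lie in $(0,\pi)$. As in Gallagher's proof of the large sieve \cite{Gallagher}, we use the elementary bound $|G(y_i)|\le N\int_{J_i}|G|+\frac12\int_{J_i}|G'|$, with $G=p_\vv^2$. By \eqref{quad}, \eqref{phase}, \eqref{bessel} and the Cauchy--Schwarz inequality, every $\vv\in W$ satisfies
\[ \av{1/q}\le\frac8N\sum_{i\in I^\pm,\ y_i\in F}p_\vv(y_i)^2\le\frac8N\int_0^\pi\bigl(Np_\vv^2+|p_\vv p_\vv'|\bigr)\dd x\le12\pi\|\vv\|^2. \]

\emph{Step 2: the phase lost on $F$.} Let $k\ge1$ be the number of endpoints of components of $F$ that lie in $(0,\pi)$. Modulo $2\pi$, the set $\mathbb R\setminus\widehat F$ consists of $k$ gaps $(a,b)$, each of length at most $2\pi$. Integrate the second formula in \eqref{conj} over one period of $\widehat F$. The pairs with $x,y\in\widehat F$ cancel, by antisymmetry and periodicity. As $\tilde u'$ is even, we get
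\[ 2\int_F\tilde u'\dd x=-\frac1\pi\sum_{(a,b)}\int_a^b\!\int_{\widehat F}\frac{u(y)-u(x)}{(x-y)^2}\dd x\dd y. \]
These integrals converge absolutely, since $u$ is bounded and Lipschitz. Let $U_0(r)=2Nr$ for $r\le1/(2N)$, and $U_0(r)=U(\min(r,2\pi))$ for larger $r$. By \eqref{near}, $u\ge0$, and the lower bound on $q$, we have $u(y)-u(x)\le U_0(|x-y|)$ for $x\in\widehat F$ and all $y$. So each double integral is at most
\[ \int_a^b\!\int_{\mathbb R\setminus(a,b)}\frac{U_0(|x-y|)}{(x-y)^2}\dd x\dd y=2\int_0^\infty U_0(r)\frac{\min(r,b-a)}{r^2}\dd r\le2\Bigl(1+\int_{1/(2N)}^{2\pi}\frac{U(r)}r\dd r+U(2\pi)\Bigr). \]
Since $13-1/\pi>4\pi$, the definition of $\delta$ gives
\begin{equation}\label{loss}
\int_F\tilde u'\dd x\ge-k(N\delta-4\pi).
\end{equation}

\emph{Step 3: the dimension of $W$.} Let $[a,b]$ be a component of $F$ with $j\in\{1,2\}$ endpoints in $(0,\pi)$. Its interior contains at least $(\varphi(b)-\varphi(a))/(2\pi)-1$ nodes $y_i$ with $i\in I^\pm$. The points of $\theta(S)$ are at distance at least $\delta$ from those $j$ endpoints, so at most $N(b-a-j\delta)/(2\pi)+1$ of them lie in $[a,b]$. There are at most $k$ components. Summing over them and using \eqref{loss},
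\[ \dim W-\#S\ge\frac1{2\pi}\Bigl(\int_F\tilde u'\dd x+kN\delta\Bigr)-2k\ge0.\qedhere \]
\end{proof}

For $0<\epsilon\le1$, set
\[ \delta_n(\epsilon)=\frac{4(7+\log N)\log(9/\epsilon)}N. \]

\begin{lemma}\label{l:leak}
Let $0<\epsilon\le1$, let $S\subseteq I^\pm$ be nonempty, and let $G=\theta(S)_{\delta_n(\epsilon)}$. There is a subspace $W\subseteq\V^\pm$ with $\dim W\ge\#S$ such that $\av{1-\chi_G}\le\epsilon^2\|\vv\|^2$ for all $\vv\in W$.
\end{lemma}
\begin{proof}
Let $L=\log(9/\epsilon)>2$ and $\eta=\ee^{-2L}=\epsilon^2/81$. Take $K,\rho$ from Lemma~\ref{l:kernel}, and $\delta,F$ from Lemma~\ref{l:key} with the constant function $U=2L$. Let $w=1$ on $F_\rho$ and $w=\eta$ elsewhere, and let $q=K*w$. Then $\eta\le q\le1$. By \eqref{smooth}, $q\ge1/2$ on $F$ and $q\le2\eta$ outside $F_{2\rho}$. Moreover $F_{2\rho}\subseteq G$, because
\[ N(\delta+2\rho)=13+\frac{2L}\pi\bigl(1+\log(4\pi N)\bigr)+6\log(8N)+12L\le L(28+4\log N). \]
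On the subspace given by Lemma~\ref{l:key}, we obtain $\av{1-\chi_G}\le2\eta\av{1/q}\le24\pi\eta\|\vv\|^2\le\epsilon^2\|\vv\|^2$.
\end{proof}

We can now prove the first main result, which needs no continuity and no condition on the range of $f$. Let $f_i^{\inf}(\delta)$ and $f_i^{\sup}(\delta)$ denote the essential infimum and supremum of $f$ on $[\theta_i-\delta,\theta_i+\delta]\cap[0,\pi]$.

\begin{theorem}\label{t:local}
Let $f$ be bounded, real and even. Let $n\ge1$, $0<\epsilon\le1$ and $\delta=\delta_n(\epsilon)$. Then there is an alternating ordering such that
\begin{equation}\label{encl}
f_i^{\inf}(\delta)-\epsilon\Omega_f\le\lambda_i(T_n(f))=(-1)^{i+1}\lambda_i(H_n(f))\le f_i^{\sup}(\delta)+\epsilon\Omega_f,\qquad i=1,\ldots,n.
\end{equation}
\end{theorem}
\begin{proof}
Let $S\subseteq I^\pm$ be nonempty, and write $[\min_{i\in S}f_i^{\inf}(\delta),\max_{i\in S}f_i^{\sup}(\delta)]=[c-r,c+r]$. Take $G$ and $W$ from Lemma~\ref{l:leak}. We have $|f-c|\le r$ a.e.\ on $G$, and $|f-c|\le\Omega_f$ a.e.\ on $[0,\pi]$. Hence, for $\vv\in W$,
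\[ \av{(f-c)^2}\le(r^2+\epsilon^2\Omega_f^2)\|\vv\|^2\le(r+\epsilon\Omega_f)^2\|\vv\|^2. \]
This is the hypothesis of Lemma~\ref{l:hall} for the intervals in \eqref{encl}.
\end{proof}

If the essential range of $f$ is $[\inf f,\sup f]$, then the increasing rearrangement $f^\dagger$ of $f|_{[0,\pi]}$ is continuous on $[0,\pi]$, with $f^\dagger(0)=\inf f$ and $f^\dagger(\pi)=\sup f$. We extend $f^\dagger$ to $\mathbb R$ by these two constants.

\begin{corollary}\label{c:rate}
Let $f$ be bounded, real and even, and let $\mathcal G=\{x_i\}$ be a grid.
\begin{enumerate}
\item If $f$ is continuous, then $E_n(f,\mathcal G)\le2\omega_f(\delta_n(1/N))+\omega_f(m(\mathcal G))$. Here $\delta_n(1/N)=O(\log^2n/n)$.
\item Suppose that the essential range of $f$ is $[\inf f,\sup f]$. Let $\eta>0$ and $0<\epsilon\le1$. Let $Z$ be the set of $x\in[0,\pi]$ such that $|f(y)-f(x)|>\eta$ for some $y\in[0,\pi]$ with $|y-x|<\delta_n(\epsilon)+m(\mathcal G)+\pi/N$. Then
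\[ E_n(f,\mathcal G)\le2\eta+\epsilon\Omega_f+2\omega_{f^\dagger}(\mu(Z)). \]
\end{enumerate}
\end{corollary}
\begin{proof}
For item~1, use \eqref{encl} with $\epsilon=1/N$, and note that $\Omega_f/N\le\omega_f(\pi/N)\le\omega_f(\delta_n(1/N))$.

For item~2, consider the list $z_i=\lambda_i(T_n(f))$ from \eqref{encl} with $\eta'=\eta+\epsilon\Omega_f$, or the list $z_i=f(x_i)$ with $\eta'=\eta$. In both cases $z_i\in[\inf f,\sup f]$, and $|z_i-f|\le\eta'$ on $(\theta_{i-1},\theta_{i+1})\setminus Z$. Let $z$ be the $j$th smallest $z_i$ with $i\in I^\pm$. The cells are disjoint and $\#I^\pm+1\ge N/2$. So, measuring in $[0,\pi]$,
\[ \mu\{f\le z+\eta'\}\ge2\pi j/N-\mu(Z),\qquad\mu\{f\ge z-\eta'\}\ge\pi-2\pi j/N-\mu(Z). \]
It follows that $|z-f^\dagger(2\pi j/N)|\le\eta'+\omega_{f^\dagger}(\mu(Z))$. Now match the two lists in increasing order within each parity class.
\end{proof}

\begin{remark}
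In item~2, let $f$ be continuous a.e., let the grids be a.u., and take $\epsilon=1/N$. For each fixed $\eta$, dominated convergence gives $\mu(Z)\to0$. Hence $E_n(f,\mathcal G_n)\to0$, which is \cite[Theorem~3.2]{flip}.
\end{remark}

The second main result gives the worst-case error on the H\"older classes. Its lower bound, like those in Section~\ref{exs}, comes from the following estimate.

\begin{lemma}\label{l:lower}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $a,b\in[0,2]$, $N^{-2}\le A\le1$ and $x_0\in[\pi/2,2\pi/3]$. Let $g$ be bounded, real and even, with
\[ g(x)\ge-A(x_0-x)^b\ \mbox{ on }[0,x_0),\qquad g\ge0\ \mbox{ on }[x_0,\pi],\qquad g(x)\ge(x-x_0)^a\ \mbox{ on }[x_0+1/N,\pi]. \]
Then the number of negative eigenvalues of $T_n(g)$ is at most
\[ \frac{Nx_0}\pi+\frac{\log N}{\pi^2}\Bigl(\log A+\frac{a-b}2\log N\Bigr)+C\log N\log\log N. \]
\end{lemma}
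\begin{proof}
Take $K,\rho$ from Lemma~\ref{l:kernel} with $\eta=N^{-5}$, so that $N\rho=18\log N+3\log8$. Let $\xi=x_0+3\rho$. For large $n$ we have $\xi\le3\pi/4$. Define a continuous function $w$ by
\[ w(x)=\frac{(\xi-x)^{1-b}}{5A}\ \mbox{ on }[0,x_0+\rho],\qquad w(x)=2(x-x_0)^{1-a}\ \mbox{ on }[x_0+2\rho,\pi], \]
with $\log w$ affine in between. For large $n$ we have $N^{-1}\le w\le N^3$ and $|(\log w)'|\le4(\log N)/\rho\le N$ a.e. Hence $q=K*w$ satisfies
\begin{equation}\label{qb}
N^{-1}\le q\le N^3,\qquad|q'|\le Nq.
\end{equation}
If $x\in[0,x_0]\cup[\xi,\pi]$ and $y\in\{x\}_\rho$, then $2/3\le w(y)/w(x)\le3/2$. So \eqref{smooth} gives
\begin{equation}\label{qw}
w/2\le q\le2w\quad\mbox{on }[0,x_0]\cup[\xi,\pi].
\end{equation}

We claim that $g_0(x)=(\cos\xi-\cos x)/q(x)$ satisfies $g_0\le g$. On $[0,x_0)$ we have $\cos x-\cos\xi\ge\frac{\sqrt2}\pi(\xi-x)\ge\frac25(\xi-x)$, so $g_0(x)\le-A(\xi-x)^b\le g(x)$. On $[x_0,\xi]$ we have $g_0\le0\le g$. On $[\xi,\pi]$ we have $\cos\xi-\cos x\le x-x_0$, so $g_0(x)\le(x-x_0)^a\le g(x)$.

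Thus $T_n(g)$ has no more negative eigenvalues than $T_n(g_0)$. By \eqref{quad} and Sylvester's law of inertia on $\V^+$ and $\V^-$, the latter number is
\[ \#\{1\le i\le n:y_i<\xi\}\le\frac{\varphi(\xi)}\pi=\frac{Nx_0+\tilde u(\xi)}\pi+O(\log N). \]
By \eqref{conj},
\[ \tilde u(\xi)=\frac1{2\pi}\int_0^\pi\log\frac{q(\xi+r)}{q(\xi-r)}\,\cot\frac r2\dd r. \]
By \eqref{qb}, the logarithm has modulus at most $\min(2Nr,4\log N)$. So the ranges $r\le3\rho$ and $r\ge1/2$ contribute $O(\log N)$. For $3\rho\le r\le1/2$, the logarithm equals $\log A+(b-a)\log r+O(1)$ by \eqref{qw}, and $\cot(r/2)=2/r+O(1)$. Since $\log(1/\rho)=\log N+O(\log\log N)$, integration gives
\[ \tilde u(\xi)=\frac{\log N}\pi\Bigl(\log A+\frac{a-b}2\log N\Bigr)+O(\log N\log\log N). \]
All implied constants are absolute.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $0<\alpha\le1$, and let $\mathcal H_\alpha$ be the class of real even functions with $|f(x)-f(y)|\le|x-y|^\alpha$ on $[0,\pi]$.
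\begin{enumerate}
\item There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $f\in\mathcal H_\alpha$ and $n\ge2$,
\[ E_n(f)\le\Bigl(1+\frac{C_\alpha}{\log^\alpha n}\Bigr)\Bigl(\frac{\alpha\log^2n}{2\pi n}\Bigr)^\alpha. \]
\item The function $\psi_\alpha(x)=\max(0,|x|-\pi/2)^\alpha$, $x\in[-\pi,\pi]$, belongs to $\mathcal H_\alpha$. As $n\to\infty$,
\[ E_n(\psi_\alpha)=(1+o(1))\Bigl(\frac{\alpha\log^2n}{2\pi n}\Bigr)^\alpha. \]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take $K,\rho$ from Lemma~\ref{l:kernel} with $\eta=1/N$. Let $U(r)=\log4+\alpha\log\max(1,Nr)$, and let $\delta$ be given by \eqref{delta}. Then
\begin{equation}\label{sizes}
N\delta=\frac\alpha{2\pi}\log^2N+O(\log N),\qquad\pi<N\rho=O(\log N).
\end{equation}
Let $S\subseteq I^\pm$ index the $j$ smallest samples $f(\theta_i)$, $i\in I^\pm$, and let $t$ be the largest of these $j$ samples. Set
\[ F=\theta(S)_\delta,\qquad d(x)=\dist(x,F),\qquad w=\max(1,d/\rho)^{-\alpha},\qquad q=K*w. \]
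We have $\eta\le w\le1$ and $w=1$ on $F_\rho$, and $w$ changes by at most a factor $2$ over a distance $\rho$. By \eqref{smooth}, $w/4\le q\le\min(1,3w)$, and $q\ge1/2$ on $F$. Also $w/4\ge\ee^{-U(d)}$. So Lemma~\ref{l:key} provides a subspace $W\subseteq\V^\pm$ with $\dim W\ge j$. The H\"older condition gives
\[ f\le t+(\delta+d)^\alpha\le t+\delta^\alpha+d^\alpha\le t+\delta^\alpha+3\rho^\alpha/q. \]
Therefore $\av f\le(t+\delta^\alpha+36\pi\rho^\alpha)\|\vv\|^2$ on $W$. By the minimax principle, the $j$th smallest eigenvalue on $\V^\pm$ exceeds the $j$th smallest sample by at most $\delta^\alpha+36\pi\rho^\alpha$. The same argument for $-f$ gives the opposite inequality. Matching in increasing order within each parity class, we get $E_n(f)\le\delta^\alpha+36\pi\rho^\alpha$. Item~1 now follows from \eqref{sizes}.

2. Only the lower bound remains. Fix $0<\gamma<\alpha/(2\pi)$ and put $s=\gamma(\log^2N)/N$. For $r\ge1/N$ and large $n$, concavity gives
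\[ (s+r)^\alpha-s^\alpha\ge\alpha r(s+r)^{\alpha-1}\ge\frac{\alpha r^\alpha}{1+Ns}\ge\frac{r^\alpha}{\log^3N}. \]
So Lemma~\ref{l:lower} applies to $g=(\psi_\alpha-s^\alpha)\log^3N$, with $x_0=\pi/2+s$, $a=\alpha$, $b=0$ and $A=s^\alpha\log^3N$. Here $\log A=-\alpha\log N+O(\log\log N)$. Hence the number of eigenvalues of $T_n(\psi_\alpha)$ below $s^\alpha$ is at most
\[ \frac N2+\frac1\pi\Bigl(\gamma-\frac\alpha{2\pi}+o(1)\Bigr)\log^2N, \]
which is less than $\lfloor N/2\rfloor$ for large $n$. But $\lfloor N/2\rfloor$ of the samples $\psi_\alpha(\theta_i)$ vanish. In any ordering, one of them is matched with an eigenvalue that is at least $s^\alpha$. Thus $E_n(\psi_\alpha)\ge s^\alpha$ for large $n$, and we let $\gamma\to\alpha/(2\pi)$.
\end{proof}

The third main result removes the term $\epsilon\Omega_f$ from \eqref{encl} and leads to exact samples. It involves the concentration function
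\[ Q_f(s)=\sup_{t\in\mathbb R}\mu\{x\in[0,\pi]:|f(x)-t|\le s\}. \]

\begin{theorem}\label{t:exact}
Let $f$ be bounded, real and even. Let $n\ge1$, $0<\epsilon\le1$ and $\Delta=\delta_n(\epsilon/2)+8Q_f(\epsilon\Omega_f)$.
\begin{enumerate}
\item Some alternating ordering satisfies $f_i^{\inf}(\Delta)\le\lambda_i(T_n(f))\le f_i^{\sup}(\Delta)$ for all $i$.
\item Suppose that $m_f<M_f$ and $(m_f,M_f)\subseteq f([0,\pi])$. Let $D$ be the set of discontinuities of $f$ in $[0,\pi]$. Then there are an alternating ordering and a grid $\mathcal G_n=\{x_i\}$ such that
\[ \lambda_i(T_n(f))=(-1)^{i+1}\lambda_i(H_n(f))=f(x_i),\quad i=1,\ldots,n,\qquad m(\mathcal G_n)\le\Delta+\mu(D_{2\Delta}). \]
If moreover $D$ is finite and $Q_f(s)=O(s^\beta)$ for some $\beta>0$, one can achieve $m(\mathcal G_n)=O(\log^2n/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Write $Q=Q_f(\epsilon\Omega_f)$ and $R=\lfloor4nQ/\pi\rfloor$. We verify the hypothesis of Lemma~\ref{l:hall} for a nonempty $S\subseteq I^\pm$, with $a=\min_{i\in S}f_i^{\inf}(\Delta)$ and $b=\max_{i\in S}f_i^{\sup}(\Delta)$. Set
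\[ S'=\{i\in I^\pm:\dist(i,S)\le2R\},\qquad G=\theta(S')_{\delta_n(\epsilon/2)}. \]
Since $2\pi R/N\le8Q$, we have $G\subseteq\theta(S)_\Delta$, so $a\le f\le b$ a.e.\ on $G$. If $S'=I^\pm$, then $G=[0,\pi]$ and the whole space $\V^\pm$ will do. Otherwise $\#S'\ge\#S+R$. Lemma~\ref{l:leak} then gives a subspace $W\subseteq\V^\pm$ of at least this dimension on which $\av{1-\chi_G}\le\epsilon^2\|\vv\|^2/4$.

Let $X\subseteq[0,\pi]$ be the set where $f$ is within $\epsilon\Omega_f$ of $a$ or of $b$. The positive semidefinite matrix $T_n(\chi_X)$ has trace at most $2nQ/\pi$. So at most $R$ of its eigenvalues exceed $1/2$. The vectors of $W$ orthogonal to the corresponding eigenvectors form a subspace $W'$ with $\dim W'\ge\#S$, on which $\av{\chi_X}\le\|\vv\|^2/2$. Up to null sets, the function $(b-f)(f-a)$ is nonnegative on $G$, at least $\epsilon^2\Omega_f^2$ on $G\setminus X$, and at least $-\Omega_f^2$ outside $G$. Hence, for unit vectors $\vv\in W'$,
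\[ \av{(b-f)(f-a)}\ge\epsilon^2\Omega_f^2\Bigl(\frac12-\frac{\epsilon^2}4\Bigr)-\frac{\epsilon^2\Omega_f^2}4\ge0. \]

2. Start from the ordering in item~1. If $\theta_i\notin D_\Delta$, the intermediate value theorem gives a point $x_i$ with $f(x_i)=\lambda_i(T_n(f))$ and $|x_i-\theta_i|\le\Delta$. For the remaining indices choose any preimage $x_i$ of the eigenvalue; one exists because the eigenvalue lies in $(m_f,M_f)$. Let $k$ be the number of these remaining indices in $I^\pm$. Their cells lie in $D_{2\Delta}$, so $2\pi k/N\le\mu(D_{2\Delta})$.

Sort the points $x_i$, $i\in I^\pm$, in increasing order, and permute the eigenvalues accordingly. The ordering remains alternating. Let $i$ be the $j$th index in $I^\pm$. If $i+2k\le n$, then at least $j$ of the first $j+k$ unsorted points are at most $\theta_{i+2k}+\Delta$. So, after sorting, $x_i\le\theta_i+\Delta+2\pi k/N$. If $i+2k>n$, this holds because $x_i\le\pi$. The lower bound is symmetric. For the last assertion, take $\epsilon=N^{-1/\beta}$ and use $\mu(D_{2\Delta})\le4\Delta\,\#D$.
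\end{proof}

\begin{remark}
If all level sets of $f$ are null, then $Q_f(s)\to0$ as $s\to0$. If also $\mu(\overline D)=0$, item~2 with $\epsilon=1/N$ gives a.u.\ grids. This contains \cite[Theorem~3.3]{flip}. Indeed, under its hypotheses $D$ is finite, and so is every level set, because the closed interval between two points of a level set contains a discontinuity or a local extremum point.
\end{remark}

The last main result concerns real non-symmetric Toeplitz matrices. If $f$ has real Fourier coefficients, set
\[ \widetilde E_n(f)=\min\max_{i=1,\ldots,n}\bigl|\lambda_i(H_n(f))-(-1)^{i+1}|f(\theta_i)|\bigr|, \]
where the minimum is over all orderings of the eigenvalues. The upper bound below uses the standard comparison between banded Toeplitz and circulant matrices, as in \cite{flip,ZW}. The lower bound shows that this comparison already gives the right order, in contrast with Theorem~\ref{t:sharp}.

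\begin{theorem}\label{t:nonsym}
Let $\mathcal Z$ be the class of continuous $2\pi$-periodic functions $f:\mathbb R\to\mathbb C$ that have real Fourier coefficients and at least one zero. Let $n\ge2$ and $r=\lceil\sqrt N\,\rceil$.
\begin{enumerate}
\item Every $f\in\mathcal Z$ satisfies $\widetilde E_n(f)\le C\omega_f(1/r)$, where $C$ is an absolute constant.
\item For $0<\alpha\le1$, there is an $f\in\mathcal Z$, depending on $n$, with $\omega_f(s)\le s^\alpha$ for all $s$ and $\widetilde E_n(f)\ge r^{-\alpha}/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Write $\omega=\omega_f(1/r)$; the value of $C$ may change from line to line. Since $\max|f|\le\omega_f(\pi)$, the claim is clear for bounded $n$, and we may assume $n>2r$. Note that $f(-x)=\overline{f(x)}$. By Jackson's theorem, $\max|f-g|\le C\omega$ for a trigonometric polynomial $g$ of degree at most $r$. Averaging $g(x)$ with $\overline{g(-x)}$, we may assume that its coefficients are real.

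Let $C_n$ be the circulant matrix obtained by wrapping around the band of $T_n(g)$. It differs from $T_n(g)$ in at most $2r$ rows. For $0<k<n/2$, the symmetric matrix $Y_nC_n$ exchanges the two Fourier vectors of frequencies $\pm2\pi k/n$, up to factors of modulus $|g(2\pi k/n)|$. On their span it therefore has the eigenvalues $\pm|g(2\pi k/n)|$. These are within $C\omega$ of $|f(\theta_{2k-1})|$ and $-|f(\theta_{2k})|$, and at most two eigenvalues are left over.

Let $z_1\le\ldots\le z_n$ be the sorted values $(-1)^{i+1}|f(\theta_i)|$. We have shown that $H_n(f)$ is the sum of three Hermitian matrices: one with eigenvalues $z_j$, one of norm at most $C\omega$, and one of rank at most $R=2r+2$. By Weyl's inequalities, the $j$th smallest eigenvalue of $H_n(f)$ lies in $[z_{j-R}-C\omega,z_{j+R}+C\omega]$. Here an index below $1$ is read as $1$ and an index above $n$ as $n$. This is legitimate because $\|H_n(f)\|\le\max|f|\le\min(z_n,-z_1)+\omega_f(2\pi/N)$.

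It remains to show that $z_{j+R}-z_j\le C\omega$. Let $x^*\in[0,\pi]$ be a zero of $f$, and choose $i^\pm\in I^\pm$ with $|\theta_{i^\pm}-x^*|\le2\pi/N$. Walk monotonically through $I^-$ from an index with value $z_1$ to $i^-$, step to $i^+$, and walk monotonically through $I^+$ to an index with value $z_n$. No index is repeated, and values that are $\ell$ steps apart differ by at most $2\omega_f(2\pi\ell/N)$. Fewer than $R$ values lie strictly between $z_j$ and $z_{j+R}$. So the walk passes from a value at most $z_j$ to a value at least $z_{j+R}$ in at most $R$ steps. Hence $z_{j+R}-z_j\le2\omega_f(2\pi R/N)\le C\omega$.

2. Let $g(x)=\ee^{\ii rx}\min(1,r|x|)$ on $[-\pi,\pi]$. Then $g\in\mathcal Z$ and $\omega_g(s)\le2\min(1,rs)\le2r^\alpha s^\alpha$. The kernel of $T_n(\ee^{\ii rx})$ has dimension $r$. The squared Frobenius norm of $T_n(g-\ee^{\ii rx})$ is at most
\[ \frac n{2\pi}\int_{-1/r}^{1/r}(1-r|x|)^2\dd x=\frac n{3\pi r}<\frac r8. \]
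So fewer than $r/2$ of its singular values exceed $1/2$. Consequently more than $r/2$ singular values of $T_n(g)$ are at most $1/2$. These singular values are the moduli of the eigenvalues of $H_n(g)$. On the other hand, $|g(\theta_i)|<1$ for at most $N/(\pi r)<r/2$ indices $i$. Thus $\widetilde E_n(g)\ge1/2$, and we take $f=g/(2r^\alpha)$.
\end{proof}

The assumption that $f$ has a zero cannot simply be dropped from item~1: for $f(x)=\ee^{\ii x}$, the matrix $H_n(f)$ is singular although $|f|=1$.

\section{Examples}\label{exs}

We first return to the numerical experiments of \cite{flip}. We then show that the logarithmic factors in Theorems~\ref{t:local} and~\ref{t:exact} are needed.

\begin{example}
The function in \cite[Example~4.1]{flip} is $f=1+\psi_1$. By Theorem~\ref{t:sharp},
\[ E_n(f)=(1+o(1))\frac{\log^2n}{2\pi n}, \]
and no real even function with Lipschitz constant $1$ has an asymptotically larger error. The errors reported in \cite{flip} for $n=64,256,1024$ are $0.0312$, $0.0132$, $0.0050$, and the leading term equals $0.0430$, $0.0191$, $0.0075$. Lower-order terms still matter at these sizes. As an illustration only, the solution $s\in(0,1)$ of $2\pi ns=\log^2(1/s)$, which is asymptotically equivalent to the leading term, equals $0.0304$, $0.0121$, $0.0045$.
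\end{example}

\begin{example}
The functions in \cite[Examples~4.2 and~4.3]{flip} take every value in $(m_f,M_f)$. They consist of finitely many pieces, each nonconstant and analytic on a closed interval. For such pieces, the standard sublevel set estimate gives $Q_f(s)=O(s^\beta)$ for some $\beta>0$. By Theorem~\ref{t:exact}, the eigenvalues are exact samples on grids with $m(\mathcal G_n)=O(\log^2n/n)$.

This order cannot be improved under the hypotheses of Theorem~\ref{t:exact}, even for strictly increasing Lipschitz functions. Let $f(x)=-(\pi/2-x)^2$ on $[0,\pi/2]$ and $f(x)=x-\pi/2$ on $[\pi/2,\pi]$, so that $Q_f(s)=O(\sqrt s)$. Apply Lemma~\ref{l:lower} with $x_0=\pi/2$, $a=1$, $b=2$ and $A=1$. The number $\nu$ of negative eigenvalues of $T_n(f)$ satisfies
\[ \nu\le\frac N2-\Bigl(\frac1{2\pi^2}-o(1)\Bigr)\log^2N. \]
If $\lambda_i(T_n(f))=f(x_i)$ for all $i$, then $x_i\ge\pi/2$ for some $i\le\nu+1$. Hence every such grid has
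\[ m(\mathcal G_n)\ge\frac\pi2-\theta_{\nu+1}\ge(1-o(1))\frac{\log^2n}{2\pi n}. \]
\end{example}

\begin{example}
Let $f=\chi_{[\pi/2,\pi]}$ and $\epsilon=N^{-\kappa}$, with $\kappa\in(0,2]$ fixed. Apply Lemma~\ref{l:lower} to $g=2(f-2\epsilon)$, with $x_0=\pi/2$, $a=b=0$ and $A=4\epsilon$. At most $N/2-(\pi^{-2}-o(1))\log N\log(1/\epsilon)$ eigenvalues of $T_n(f)$ are smaller than $2\epsilon$, in agreement with the fixed-threshold asymptotics of \cite{LW,Slepian}. If \eqref{encl} holds with some radius $\delta$, then at least $N/2-N\delta/\pi-1$ eigenvalues are at most $\epsilon$. Therefore
\[ \delta\ge(1-o(1))\frac{\log N\log(1/\epsilon)}{\pi N}. \]
For these values of $\epsilon$, the radius $\delta_n(\epsilon)$ in Theorem~\ref{t:local} is thus optimal up to an absolute constant.
\end{example}

\section{Conclusions}\label{conc}
For bounded real even $f$, the alternating sign relationship of \cite{flip} follows from eigenvalue enclosures that hold for every $n$, with a radius independent of $f$ (Theorem~\ref{t:local}). On the H\"older classes, its worst-case error is given by Theorem~\ref{t:sharp}, including the leading constant, and Theorem~\ref{t:exact} quantifies the exact version. For non-symmetric matrices with a continuous periodic generating function that has a zero, the relationship survives with a slower worst-case rate (Theorem~\ref{t:nonsym}). We have not optimized the constants in $\delta_n(\epsilon)$. Nor have we treated non-symmetric matrices whose generating function has no zero, where eigenvalues of modulus less than $\min|f|$ can occur.

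\end{document}
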